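# Joint Index Assignment for Blocks of Scalar Quantizers and M-PSK: Two Symbols Can Beat the Zigzag Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zigzag mapping is known to minimize the channel mean-squared distortion when one output of an $M$-level maximum entropy scalar quantizer is sent as one $M$-PSK symbol. This paper asks whether it stays optimal when $L$ independent outputs are assigned jointly to $L$ symbols, at the same rate and power. We consider the AWGN channel with hard decisions, under maximum-likelihood (ML) and minimum mean-square-error (MMSE) decoding. We prove that it stays optimal for all codebooks, block lengths and signal-to-noise ratios (SNRs) if and only if $M\le4$. For the uniform quantizer and even $M$, an explicit two-symbol assignment beats it at high SNR if $M\ge8$, and at every SNR if $M\ge12$ (ML) or $M\ge64$ (MMSE), although no block length can gain 1 dB in these cases. For the maximum entropy quantizer of a Gaussian source the gain is unbounded. For each fixed $L$ and large $M$, we determine its optimal distortion at all SNRs up to powers of $\log M$. In particular, when the SNR equals $M$, two symbols lower the distortion from $\mathrm{SNR}^{-1/2+o(1)}$ to $\mathrm{SNR}^{-1+o(1)}$.

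## I. Introduction

An index assignment (IA) protects a quantized source against channel errors without adding redundancy. It only decides which channel word carries which code vector. Exactly optimal assignments are rare. On the binary symmetric channel, the natural binary code is optimal for the equiprobable uniform scalar quantizer, and the result extends to a class of vector quantizers that includes products of uniform quantizers [1]; see also [2]. In that setting, nothing is gained by labeling several source samples jointly. For general channels, eigenvalue bounds on the channel mean-squared distortion (MSD) are available [3].

For $M$-ary phase shift keying ($M$-PSK), Chan and Mow [4] introduced the zigzag mapping and proved its optimality at high SNR. Yao and Mow [5] proved it optimal for every maximum entropy scalar quantizer at every SNR, under both ML and MMSE decoding. Their tool is a rearrangement inequality on the discrete circle, due to Pruss [6]. In other work [7] they give near-optimal multi-symbol assignments for equiprobable lattice quantizers, which are optimal for 3-PSK and QPSK.

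The theorem of [5] concerns one sample and one symbol, whereas a transmitter sends a stream of samples. Indeed, the binary benchmark in [5] uses a bit interleaver, so it already lies outside the class of assignments covered by that theorem. We therefore ask whether the zigzag mapping, applied symbol by symbol, is optimal among all assignments of a block. We know of no earlier block assignment that has been proved to beat it.

The answer is in general negative. One reason is that two zigzag mappings can exchange their least significant bits at no cost, after which a shear lowers the distortion. A second reason is isoperimetric. The zigzag mapping places each extreme level on a slab of the discrete torus, and a rounder set of the same size has a much smaller boundary.

Section II sets up the block problem. Section III finds the constellation sizes for which the result of [5] extends to blocks. Sections IV and V treat the uniform and Gaussian quantizers, and Section VI gives numerical examples. The Gaussian theorem is proved in the Appendix.

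## II. Problem Formulation

Let $q_0<\dots<q_{M-1}$ be equiprobable quantization levels. We identify the PSK symbols with $\mathbb Z_M$ and write $|k|$ for the cyclic distance from $k$ to $0$. A unit-energy symbol is multiplied by $\sqrt\rho$, where $\rho>0$ is the SNR, and is received in $\mathcal{CN}(0,1)$ noise. Let $P$ be the transition matrix of the ML symbol detector.

A stochastic matrix $W$ is *symmetric decreasing* if $W(x,y)=w_{|x-y|}$ with $w_0\ge w_1\ge\cdots$. The matrix $P$ has this form. We write $K$ for a random element of $\mathbb Z_M$ with $\Pr(K=k)=w_{|k|}$. Inner products and norms refer to the uniform probability measure. For $f:\mathbb Z_M^L\to\mathbb R$, define

$$\mathcal E_W(f)=\tfrac12E|f(X+\mathbf K)-f(X)|^2=\|f\|^2-\langle f,W^{\otimes L}f\rangle ,$$

where $X$ is uniform and $\mathbf K$ consists of $L$ independent copies of $K$. Let $\mathcal E_W^{(j)}$ be the same quantity with noise in coordinate $j$ only.

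An *IA of length $L$* is a bijection $\pi:\mathbb Z_M^L\to\{0,\dots,M-1\}^L$. It carries $L$ independent quantizer outputs, the word $x$ representing the levels $u_i(x)=q_{\pi_i(x)}$. Put

$$J(\pi)=\frac1L\sum_{i=1}^L\mathcal E_W(u_i),\qquad J_L^*=\min_\pi J(\pi).$$

As in [5], both decoders act on the detected word $y$.

- The ML decoder outputs $u_i(y)$. Its channel MSD per sample is $2J(\pi)$ with $W=P$.
- The MMSE decoder outputs $(P^{\otimes L}u_i)(y)$. Its channel MSD per sample is $J(\pi)$ with $W=P^2$.

We use two known facts ([5, Theorem 1 and Lemma 1], [6, Theorem 5.1]). If $W$ is symmetric decreasing, then so is $W^2$. Moreover, among all arrangements of $M$ given real numbers on $\mathbb Z_M$, the zigzag order $[0,1,3,5,\dots,6,4,2]$ of their ranks minimizes $\mathcal E_W$. Thus the symbol-by-symbol zigzag mapping has cost $J_1^*$, and our question is whether $J_L^*=J_1^*$.

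**Lemma 1.** *Let $W$ be symmetric decreasing and let $\lambda_1=E\cos(2\pi K/M)$. Then*

$$\mathcal E_W(f)\ge(1-\lambda_1)\operatorname{Var}f, \tag{1}$$

$$\tfrac12\max_j\mathcal E^{(j)}_{W^2}(f)\le\mathcal E_W(f)\le\sum_j\mathcal E_W^{(j)}(f). \tag{2}$$

*If $K'$ is an independent copy of $K$ and $\psi$ is nondecreasing, then*

$$E\psi(|K+K'|)\ge E\psi(|K|). \tag{3}$$

*Proof.* Inequality (1) is the usual eigenvalue bound [1], [3], once we know that every nontrivial eigenvalue of $W$ has modulus at most $\lambda_1$. The law of $K$ is a mixture of uniform laws on centered arcs. So it suffices to compare the sums of $\omega^{jk}$ over an arc of $n$ values of $k$, where $\omega=e^{2\pi\mathrm i/M}$ and $j\ne0$. Passing to the complementary arc preserves the moduli, so assume $n\le M/2$. After complete periods are deleted, at most $n$ distinct $M$th roots of unity remain. Their sum is no longer than the sum of $n$ consecutive roots, which is the case $j=1$.

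In the Fourier basis, (2) reduces to $\frac12(1-\mu_j^2)\le1-\prod_i\mu_i\le\sum_i(1-\mu_i)$ for $\mu_i\in[-1,1]$.

For (3), condition on $K'$. The sum $\sum_kw_{|k|}\psi(|k+K'|)$ is smallest when its two factors are oppositely ordered, as they are for $K'=0$. ∎

Put $\varphi_k=(2k-1)\pi/M$. For $\varphi\le\pi/2$, the event that the phase error exceeds $\varphi$ is a union of two half-planes at distance $\sqrt\rho\sin\varphi$ from the signal. Hence, for $W=P$, $k\ge1$ and $\varphi_k\le\pi/2$,

$$\tfrac12\operatorname{erfc}(\sqrt\rho\sin\varphi_k)\le\Pr(|K|\ge k)\le\operatorname{erfc}(\sqrt\rho\sin\varphi_k). \tag{4}$$

For larger $k$ the probability is at most $\operatorname{erfc}\sqrt\rho$.

If $M\ge5$, then $\sin^2\min(\varphi_2,\pi/2)>2\sin^2\varphi_1$, so the entries of $P$ satisfy $p_2=o(p_1^2)$ as $\rho\to\infty$. For $W=P^2$ it follows that $w_1\sim2p_1$ and $w_2\sim p_1^2$. Under both decoders, therefore,

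$$w_1\to0,\qquad w_2\le(\tfrac14+o(1))w_1^2,\qquad w_k=o(w_1^2)\quad(k\ge3). \tag{5}$$

## III. When the Zigzag Mapping Is Optimal for Blocks

**Theorem 1.** *Consider the AWGN channel under either decoder.*

*(a) If $M\le4$, then $J_L^*=J_1^*$ for every codebook, every $L$ and every SNR.*

*(b) If $M\ge5$, then at every sufficiently high SNR there is a codebook with $J_2^*<J_1^*$.*

*Proof.* (a) For $M=2,3$, all nontrivial eigenvalues of $W$ coincide, so the zigzag mapping attains (1).

For $M=4$, the detector acts separately on two quadrature components. Identifying $\mathbb Z_4^L$ with $\{\pm1\}^{2L}$, we see that $W^{\otimes L}$ multiplies Walsh functions of degree $d$ by $\lambda_1^d$. Center the codebook, let $f=u_i$, and put $f_e(x)=\frac12(f(x)+f(-x))$. Since $f_e$ contains only degrees $2,4,\dots$,

$$\mathcal E_W(f)\ge(1-\lambda_1)\|f\|^2+\lambda_1(1-\lambda_1)\|f_e\|^2 .$$

Both $f(X)$ and $f(-X)$ are uniform on the codebook, and the mean of their product is smallest when they are oppositely ordered. Hence

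$$2\|f_e\|^2\ge\|f\|^2+\tfrac14\textstyle\sum_kq_kq_{3-k}.$$

The zigzag mapping $[0,1,3,2]$ has degree at most two and puts $q_k$ opposite $q_{3-k}$. It attains both bounds.

(b) By continuity it suffices to treat the limiting codebook $(0,\dots,0,1)$. Let $A\subset\mathbb Z_M^2$ consist of the first $M$ points of the list

$$(0,0),\ (1,0),\ (0,1),\ (1,1),\ (0,2),\ (1,2),\ \dots$$

The sets $A$ and $-A$ meet only at the origin. So some IA has $u_1=1_A$ and $u_2=1_{-A}$. Its cost is $1/M-N(A)/M^2$, where $N(A)=\sum_{x,y\in A}W^{\otimes2}(x,y)$. For the zigzag mapping, $A$ is replaced by a coordinate line, for which

$$N=Mw_0=Mw_0^2+2Mw_0w_1+Mw_0\Pr(|K|\ge2).$$

The set $A$ contains $M-2+\lfloor M/2\rfloor$ adjacent pairs and at least three diagonal pairs. Therefore

$$N(A)-Mw_0\ge2(\lfloor M/2\rfloor-2)w_0w_1+6w_1^2-M\Pr(|K|\ge2).$$

By (5), the first term dominates at high SNR if $M\ge6$. If $M=5$, the right side is $6w_1^2-10w_2$, which is also eventually positive. ∎

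*Remark 1.* For uniform quantizers, part (a) already follows from the eigenvalue method of [1], [7]. The even-part argument is needed for asymmetric four-level codebooks, where (1) is not attained.

## IV. A Better Assignment for the Uniform Quantizer

The codebook used in Theorem 1(b) is artificial. We now take $q_k=k$ and $M=2m$. For $x\in\{0,\dots,M-1\}$, let

$$t(x)=\min(x,M-1-x),\qquad b(x)=1[x\ge m].$$

Up to a reflection, the zigzag mapping is $2t+b$. Under $x\mapsto M-1-x$, the function $t$ is even and $b-\frac12$ is odd. This reflection commutes with $W$, so

$$J_1^*=\mathcal E_W(2t)+\mathcal E_W(b)=\mathcal E_W\big(2t(x)+b(y)\big). \tag{6}$$

In other words, the least significant bit can be read from another symbol $y$ at no cost.

For $0\le s\le m-1$, define

$$R_s(t,0)=\max(t,\,2t-s),\qquad R_s(t,1)=\min(2t+1+s,\,t+m).$$

As $t$ runs from $0$ to $m-1$, the first function takes the values $0,1,\dots,s$ and then $s+2,s+4,\dots,M-2-s$. The second takes the remaining values in $\{0,\dots,M-1\}$. Thus $R_s$ is a bijection, and $R_0(t,b)=2t+b$.

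Fix an integer $1\le h\le(M-2)/4$ and put $s(x)=\min\{t(x),\,m-1-t(x),\,h\}$. For $L\ge2$, the *sheared zigzag mapping of height $h$* is

$$\pi_i(x)=R_{s(x_{i+1})}\big(t(x_i),b(x_{i+1})\big)\quad(i<L),\qquad\pi_L(x)=2t(x_L)+b(x_1).$$

It is a bijection. Indeed, $\pi_L$ reveals $b(x_1)$ and $t(x_L)$, hence $s(x_L)$. Then $\pi_{L-1}$ reveals $b(x_L)$ and $t(x_{L-1})$, and so on. With $f(x,y)=R_{s(y)}(t(x),b(y))$, equation (6) gives

$$J(\pi)=J_1^*-\frac{L-1}{L}\,G,\qquad G=J_1^*-\mathcal E_W(f). \tag{7}$$

**Theorem 2.** *Consider the uniform quantizer on the AWGN channel, with even $M\ge8$ and $L\ge2$.*

*(a) The sheared zigzag mapping of height $1$ has strictly smaller channel MSD than the zigzag mapping*

- *at all sufficiently high SNRs, under both decoders;*
- *at every SNR under ML decoding, if $M\ge12$;*
- *at every SNR under MMSE decoding, if $M\ge64$.*

*(b) Under both decoders, the sheared zigzag mapping of height $h$ satisfies*

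$$\lim_{\rho\to\infty}\frac{J(\pi)}{J_1^*}=1-\frac{L-1}{L}\cdot\frac{h(M-4h-4)}{M(2M-3)} .$$

*(c) Under both decoders and at every SNR, $J_L^*\ge\frac{\pi^2}{12}(1-M^{-2})J_1^*$.*

The proof of (a) rests on an exact formula for the gain. Put $\epsilon=2b-1$ and

$$a_0=w_0-w_m,\qquad a_1=w_1-w_{m-1},\qquad\alpha=a_0+a_1,$$

$$\beta=w_0+w_1+w_{m-1}+w_m,\qquad\sigma=\langle\epsilon,W\epsilon\rangle=1-2E|K|/m .$$

**Lemma 2.** *For $h=1$, even $M\ge8$ and any symmetric decreasing $W$,*

$$MG=(2+\beta)\sigma-3\alpha+4a_1/m. \tag{8}$$

*Proof.* Let $T=2t-m+1$, and let

$$\chi=1[t=m-1]+1[t=0],\qquad\nu=1[t=m-1]-1[t=0],\qquad v=1-\chi/2 .$$

Then $s=1-\chi$, and $\chi$ has mean $\eta=4/M$. The definition of $R_1$ gives

$$f(x,y)-\tfrac{M-1}2=\big[T(x)-\tfrac12\nu(x)s(y)\big]+\epsilon(y)\big[\tfrac12+v(x)s(y)\big].$$

The two summands are respectively even and odd under $y\mapsto M-1-y$. Write $S(g)=\langle g,Wg\rangle$. Since $f$ and the zigzag mapping have the same variance,

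$$G=-(1-\eta)\langle T,W\nu\rangle+\tfrac14S(\nu)S(s)+(1-\tfrac\eta2)\langle\epsilon,W(\epsilon s)\rangle+S(v)S(\epsilon s).$$

The support of $\chi$ is $\{0,m-1,m,M-1\}$. Summing over it gives $S(\chi)=\eta\beta$, $S(\nu)=\eta\alpha$, $S(\epsilon\chi)=\eta(a_0-a_1)$ and $\langle\epsilon,W(\epsilon\chi)\rangle=\eta a_0$. Consequently,

$$S(s)=1-2\eta+\eta\beta,\qquad S(v)=1-\eta+\eta\beta/4,$$

$$\langle\epsilon,W(\epsilon s)\rangle=\sigma-\eta a_0,\qquad S(\epsilon s)=\sigma-\eta\alpha .$$

Finally, $Et(K)=E|K|-(1-a_0)/2$, so

$$\langle T,W\nu\rangle=-\eta\,ET(K)=\eta(m\sigma-a_0)=2\sigma-\eta a_0 .$$

Substitution yields $G/\eta=(2+\beta)\sigma/4-3\alpha/4+\eta a_1/2$, which is (8). ∎

*Proof of Theorem 2.* **Part (b).** By (5), $\mathcal E_W(f)$ is asymptotic to $w_1/M^2$ times the sum of the squared increments of $f$ over the edges of the torus $\mathbb Z_M^2$. There are three contributions.

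- Row $y$ contributes $4M-8-6s(y)$, and $\sum_ys(y)=h(M-2h-2)$.
- Two pairs of adjacent rows differ in $b$. They have $s=0$, and each pair contributes $M$.
- For each $0\le j<h$, four pairs of adjacent rows have shears $j$ and $j+1$. Each pair contributes $M-2-2j$.

The total is $M(4M-6)-2h(M-4h-4)$, against $M(4M-6)$ for the zigzag mapping. Now apply (7).

**Part (a), high SNR.** For $M\ge10$ this follows from (b). For $M=8$ we have $\sigma=\alpha=1-w_1+o(w_1)$ and $1-\beta=w_1+2w_2+w_3$. By (8) and (5),

$$8G=a_1-(1-\beta)\alpha=w_1^2-2w_2+o(w_1^2)>0$$

at all sufficiently high SNRs.

**Part (a), ML decoding.** Let $W=P$. The decision regions of the symbols with $b=1$ form a half-plane. Hence, for $1\le j\le m$,

$$r_j:=(P\epsilon)(m-1+j)=\operatorname{erf}(\sqrt\rho\sin\varphi_j)=r_{m+1-j}.$$

Also $r_1=a_0$ and $r_2=a_0+2a_1$. Thus

$$\alpha=\tfrac12(r_1+r_2)\in(0,1),\qquad a_1=r_2-\alpha,\qquad m\sigma=\textstyle\sum_jr_j .$$

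Put $z=\sqrt\rho\,(\sin\varphi_1+\sin\varphi_2)/2$. Concavity of erf on $[0,\infty)$ gives $\alpha\le\operatorname{erf}z$. The function erfc is log-concave and equals $1$ at $0$, so $\operatorname{erfc}(cz)\le(\operatorname{erfc}z)^c$ for $c\ge1$. Therefore, for $2\le j\le m-1$,

$$1-r_j\le(1-\alpha)^{c_j},\qquad c_j=\frac{\sin\varphi_j}{\sin2\varphi_1\cos\varphi_1}. \tag{9}$$

For $M\ge12$,

$$c_2=\frac{3-\tan^2\varphi_1}2>1.46,\qquad c_3=8\cos^2\varphi_1-6+\frac1{2\cos^2\varphi_1}\ge2 .$$

The first bound and Bernoulli's inequality give $a_1\ge0.46\,\alpha(1-\alpha)$. The second gives $r_j\ge r_3\ge\alpha(2-\alpha)$ for $3\le j\le m-2$, so

$$m\sigma\ge m\alpha+(m-4)\alpha(1-\alpha).$$

Since $\beta\ge\alpha$, formula (8) now yields

$$mMG\ge\alpha(1-\alpha)\big[m-6.16+(m-4)\alpha\big]+m\alpha(\beta-\alpha).$$

This is positive if $m\ge7$, and also if $m=6$ and $\alpha>0.08$. If $m=6$ and $\alpha\le0.08$, then $\beta\ge w_0+w_1\ge1/6$, and the right side is at least $-0.16\alpha+0.52\alpha>0$.

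**Part (a), MMSE decoding.** Keep the above notation for $P$, and let $\alpha',\sigma'$ be the corresponding quantities for $P^2$. Formula (8) for $P^2$ gives

$$MG\ge(2+\alpha')\sigma'-3\alpha'=2(1-\alpha')-(2+\alpha')(1-\sigma'). \tag{10}$$

Put $r=\operatorname{erf}\sqrt\rho$. We have $\sigma'=\frac1m\sum_jr_j^2$, and $r_j\ge r\sin\varphi_j$ by concavity. Hence $\sigma'\ge r^2/2$ and $1-\sigma'\le2(1-\sigma)$.

Next, $\nu(x)=\frac12(\epsilon(x+1)-\epsilon(x-1))$. So $\sum_x|P\nu(x)|$ is at most the total variation of $P\epsilon$, which is at most $4r$. Also $|P\nu|\le\alpha$, because $\alpha$ is the sum of the two largest entries of a row of $P$ minus the sum of the two smallest. Therefore

$$\alpha'=\|P\nu\|^2/\eta\le\alpha r .$$

Suppose first that $\alpha<0.32$. We claim that $3\alpha<r$. For $\rho\ge4$ this holds because $r>0.99$. For $\rho<4$, concavity gives $r>0.49\sqrt\rho$, while $\alpha\le2z/\sqrt\pi\le4\sqrt{\pi\rho}/M<0.12\sqrt\rho$. So (10) gives $MG\ge r^2-3\alpha r>0$.

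Now suppose that $\alpha\ge0.32$. For $3\le j\le(m+1)/2$ we have $c_j\ge(2j-1)/\pi\ge\frac32+\frac2\pi(j-3)$. Summing (9) and using Bernoulli's inequality,

$$m(1-\sigma)\le4(1-\alpha)+\frac{2(1-\alpha)^{3/2}}{1-(1-\alpha)^{2/\pi}}\le(1-\alpha)\Big(4+\frac{\pi\sqrt{1-\alpha}}\alpha\Big).$$

Since $(2+\alpha)\sqrt{1-\alpha}\le2$, it follows that

$$(2+\alpha)\,m(1-\sigma)\le(1-\alpha)(12+2\pi/\alpha)<32(1-\alpha).$$

For $m\ge32$, inequality (10) gives $MG\ge2(1-\alpha)-2(2+\alpha)(1-\sigma)>0$.

**Part (c).** Under a shift by $1\le k\le m$, the function $2t$ has $M-2k$ increments of size $2k$. At each of its two folds it has the increments $2(k-1),2(k-3),\dots,-2(k-1)$. The function $b$ has $2k$ increments of size one. The squares add up to

$$4Mk^2-\tfrac{16}3k^3-\tfrac23k\le4M^3\xi^2(1-\tfrac43\xi),\qquad\xi=k/M .$$

For $0<\xi\le\frac12$ we have $1-\frac43\xi\le(1-\frac53\xi^2)^2\le\sin^2(\pi\xi)/(\pi\xi)^2$. By (6),

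$$J_1^*\le\frac{2M^2}{\pi^2}E\sin^2\frac{\pi K}M=\frac{M^2}{\pi^2}(1-\lambda_1).$$

On the other hand, (1) gives $J_L^*\ge(1-\lambda_1)(M^2-1)/12$. ∎

*Remark 2.* Theorems 1 and 2 settle the question for the uniform quantizer whenever $M$ is a power of two. The zigzag mapping is optimal for all block lengths and SNRs for BPSK and QPSK, and for no larger constellation. In particular, it is not so for the 8-PSK system simulated in [5].

## V. The Optimal Distortion for a Gaussian Source

For the uniform quantizer the gain is bounded. A source with tails behaves differently. The *maximum entropy Gaussian quantizer* divides $\mathbb R$ into $M$ intervals of equal standard normal probability and uses their centroids as levels.

**Theorem 3.** *Fix $L\ge1$. There are positive constants $c,C,M_0$, depending only on $L$, with the following property. For the maximum entropy Gaussian quantizer with $M\ge M_0$ levels, there is one IA $\pi$ of length $L$ such that, for every symmetric decreasing $W$,*

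$$\frac{c\,B_L}{\log M}\le J_L^*\le J(\pi)\le C(\log M)^4B_L,\qquad B_L=\frac{E|K|^2}{M^2}+\frac{E|K|}{M^{2-1/L}} .$$

The first term of $B_L$ comes from the eigenvalue bound. The second measures the smallest possible boundary of the set of words that carry an extreme level. The proof is in the Appendix.

**Corollary 1.** *For the same quantizer on the AWGN channel, fix $L$ and $0\le\theta\le1$, and let $\rho=M^{2\theta}$. As $M\to\infty$, the optimal channel MSD under either decoder is*

$$M^{-\min\{2\theta,\ \theta+1-1/L\}+o(1)} .$$

*Proof.* Let $W=P$ and $n=M/\sqrt\rho\in[1,M]$. By (4) and the sentence following it, $\Pr(|K|\ge k)\le\operatorname{erfc}(2k/n)$ for all $k\ge1$. Also $\Pr(|K|\ge k)\ge\frac12\operatorname{erfc}(2\pi k/n)$ for $1\le k\le M/4$. So $E|K|$ and $E|K|^2$ have orders $n$ and $n^2$. By (3) and the triangle inequality, the same holds for $W=P^2$. Now apply Theorem 3. ∎

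For $0<\theta\le\frac12$, the zigzag mapping therefore achieves $\rho^{-1/2+o(1)}$, while two symbols achieve $\rho^{-1+o(1)}$. By (1), no block length improves the latter exponent.

## VI. Numerical Results

The values in this section come from the formulas above, not from simulation. For $M=8$, $L=2$ and $h=1$, the second index is $\pi_2=2t(x_2)+b(x_1)$. The first index $\pi_1$ is as follows.

| $x_1$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $x_2=0,3$ | 0 | 2 | 4 | 6 | 6 | 4 | 2 | 0 |
| $x_2=1,2$ | 0 | 1 | 3 | 5 | 5 | 3 | 1 | 0 |
| $x_2=4,7$ | 1 | 3 | 5 | 7 | 7 | 5 | 3 | 1 |
| $x_2=5,6$ | 2 | 4 | 6 | 7 | 7 | 6 | 4 | 2 |

Its squared increments over the torus edges add up to $208$, exactly as for the zigzag mapping. The strict gain at high SNR comes from events in which both symbols are in error.

For larger $M$ the gain is of first order. Theorem 2(b) gives the following high-SNR reductions in channel MSD.

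| $M$ | $h$ | $L=2$ | $L\to\infty$ |
|---|---|---|---|
| 16 | 1 | 0.86% | 1.72% |
| 32 | 3 | 1.23% | 2.46% |
| 64 | 7 | 1.40% | 2.80% |
| $\to\infty$ | $\lfloor M/8\rfloor$ | $1/64$ | $1/32$ |

For the Gaussian quantizer, by contrast, Theorem 3 gives a high-SNR gain of a factor $M^{1-1/L}$, up to powers of $\log M$.

## VII. Conclusion

The optimality of the zigzag mapping for all codebooks and SNRs extends from one symbol to blocks exactly when $M\le4$. Joint assignment gives a small gain for uniform quantizers with even $M\ge8$, in the SNR ranges of Theorem 2, and a gain polynomial in $M$ for Gaussian quantizers at high SNR. We have not identified an exactly optimal block assignment in these cases. The uniform quantizer with $M=6$ or odd $M\ge5$ remains open, as does the correct power of $\log M$ in Theorem 3.

## Appendix: Proof of Theorem 3

Write $\ell=\log M$ and assume that $M$ is large. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $L$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The levels are $q_k=\int_0^1\Phi^{-1}((k+y)/M)\,dy$. For $1\le k\le M-1$, put

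$$z_k=\Phi^{-1}(k/M),\qquad g_k=q_k-q_{k-1},\qquad k^*=\min(k,M-k).$$

We use the standard estimate $1/(\Phi^{-1})'(p)=\phi(\Phi^{-1}(p))\asymp p\sqrt{\log(1/p)}$ for $0<p\le\frac12$. Together with symmetry and $q_0=-M\phi(z_1)$, it gives

$$|q_k|\lesssim\sqrt\ell,\qquad g_k\lesssim1/k^*,\qquad\phi(z_k)\lesssim\sqrt\ell\,k^*/M. \tag{11}$$

If $j\ge2i+1$, then $j+y\ge2(i+y)$ for $0\le y\le1$. Integrating the same estimate, for $y\ge\frac12$, gives

$$q_j-q_i\gtrsim\ell^{-1/2}\qquad(j\ge2i+1). \tag{12}$$

The variance of the codebook tends to $1$ as $M\to\infty$.

### A. One symbol

Here $B_1\asymp E|K|/M$, and the zigzag mapping is optimal. Its range and total variation are $O(\sqrt\ell)$. So its squared increments under a shift by $k$ add up to $O(|k|\ell)$, which gives the upper bound.

The zigzag mapping places index $i$ at distance $i/2+1/4$ from a fixed point of $\mathbb R/M\mathbb Z$. A shift by $k$ therefore turns $i$ into an index $j\ge2|k|-i-1$. At least $|k|/2$ indices satisfy $i\le(|k|-1)/2$, and each of them has $j\ge2i+1$. By (12), the squared increments add up to $\gtrsim|k|/\ell$. This gives the lower bound.

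### B. Lower bound for $L\ge2$

Let $f=u_i$ for an arbitrary IA. By (1) and $1-\cos(2\pi k/M)\ge8|k|^2/M^2$,

$$\mathcal E_W(f)\gtrsim E|K|^2/M^2. \tag{13}$$

Let $A=\{f=q_0\}$, so that $|A|=M^{L-1}$. By (12),

$$\mathcal E_W(f)\ge g_1^2\,\mathcal E_W(1_A)\gtrsim\mathcal E_W(1_A)/\ell. \tag{14}$$

Put $n=2M^{1-1/L}\le M/2$. Let $A'$ be the set of points of $A$ all of whose $L$ axis-parallel lines contain more than $n$ points of $A$. Each projection of $A'$ along an axis has at most $|A|/n$ points. The Loomis–Whitney inequality [8] bounds $|A'|^{L-1}$ by the product of the sizes of these $L$ projections. Hence $|A'|\le|A|/2$. So for some direction $j$, at least $|A|/(2L)$ points of $A$ lie on lines in direction $j$ that contain at most $n$ points of $A$.

Consider such a line, containing $a\le n$ points of $A$. By the rearrangement inequality of Section II, the sum of $W^2(x,y)$ over its points $x\in A$, $y\notin A$ is at least the value for an arc of length $a$. By (3), that value satisfies

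$$E\min(|K+K'|,a)\ge E\min(|K|,a)\ge\frac an\,E\min(|K|,n).$$

Summing over the lines and using (2), we obtain

$$\mathcal E_W(1_A)\ge\frac{E\min(|K|,n)}{4LMn}.$$

Since $|K|\le\min(|K|,n)+|K|^2/n$ and $n^2\ge M$,

$$\frac{E|K|}{Mn}\le4L\,\mathcal E_W(1_A)+\frac{E|K|^2}{M^2}.$$

With (13) and (14), this gives $B_L\lesssim\ell\,\mathcal E_W(f)$.

### C. Upper bound for $L\ge2$

We construct a continuous analogue of the assignment on $\mathbb T^L=(\mathbb R/\mathbb Z)^L$, estimate its increments, and round it to a bijection.

**Lemma 3.** *For $L\ge2$ there is a continuous map $F:\mathbb T^L\to\mathbb R^L\cup\{\infty\}$ that carries the uniform law to the standard normal law. Wherever $F$ is finite, its local Lipschitz constant is $\lesssim(1+|F|)\,e^{|F|^2/(2L)}$.*

*Proof.* Call a map *good* if it is Lipschitz and carries normalized volume to normalized volume. Let $\Delta_d=\{0\le x_1\le\dots\le x_d\le1\}$. We construct good maps $H_d:\Delta_d\to S^d$, starting with $H_1(x)=e^{2\pi\mathrm ix}$. Given $H_{d-1}$, compose the following three good maps.

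1. The map $x\mapsto x_dH_{d-1}(x_1/x_d,\dots,x_{d-1}/x_d)$ takes $\Delta_d$ to the unit ball of $\mathbb R^d$. It is Lipschitz by homogeneity. It preserves normalized volume because $x_d$ has density $d\,x_d^{d-1}$ and is independent of the vector of ratios, which is uniform on $\Delta_{d-1}$.
2. The radial volume-matching map takes the ball to a hemisphere of $S^d$. The colatitude $\psi$ is comparable to the radius $r$, and $d\psi/dr\asymp(r/\sin\psi)^{d-1}$ is bounded.
3. Write the hemisphere as $\{0\le\vartheta\le\pi\}$, where $\vartheta$ is the polar angle in a coordinate plane. Doubling $\vartheta$ maps it onto $S^d$.

Folding each coordinate by the tent map and then sorting is a good map $\mathbb T^L\to\Delta_L$. We follow it by $H_L$ and then by

$$(\cos\psi,\ \omega\sin\psi)\mapsto\gamma(\psi)\,\omega,\qquad\omega\in S^{L-1},$$

where $\gamma$ is the increasing function that makes the image standard normal. The stretch factors of this last map are

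$$\frac{\gamma}{\sin\psi}\qquad\text{and}\qquad\gamma'\asymp\frac{\sin^{L-1}\psi}{\gamma^{L-1}e^{-\gamma^2/2}} .$$

For $\psi\le\pi/2$ we have $\gamma\asymp\psi$, and both are bounded. For $\psi\ge\pi/2$, matching tail probabilities gives $\sin^L\psi\asymp\gamma^{L-2}e^{-\gamma^2/2}$. Hence

$$\gamma'\asymp\frac1{\gamma\sin\psi}\lesssim\frac\gamma{\sin\psi}\asymp\gamma^{2/L}e^{\gamma^2/(2L)} .\qquad∎$$

Let $Q$ be the scalar quantizer, and let $U=Q(F)$ coordinatewise. On the null set where $F=\infty$, give $U$ any codebook value. We claim that if $\xi$ is uniform on $\mathbb T^L$, $h\ge1/M$, and $\xi'$ is any random point with $|\xi'-\xi|\le h$, then

$$E|U(\xi')-U(\xi)|^2\lesssim\ell^4\big(h^2+hM^{-1+1/L}\big). \tag{15}$$

Put $Z=F(\xi)$ and $\delta=C_1h\sqrt\ell\,e^{|Z|^2/(2L)}$, with $C_1$ a large constant. Define

$$\mathcal A=\{|Z|^2\le6\ell\},\qquad\mathcal B=\mathcal A\cap\{\delta\le\ell^{-1/2}\}.$$

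Markov's inequality for $e^{|Z|^2/3}$ gives $\Pr(\mathcal A^c)\lesssim M^{-2}\le h^2$. Because $L\ge2$,

$$E[\delta^2;\mathcal A]\lesssim h^2\ell\int_{|z|^2\le6\ell}e^{-(1/2-1/L)|z|^2}dz\lesssim h^2\ell^2. \tag{16}$$

Thus $\Pr(\mathcal B^c)\lesssim h^2\ell^3$. By (11), the event $\mathcal B^c$ contributes $O(h^2\ell^4)$ to (15).

On $\mathcal B$, every $z$ within distance $2\ell^{-1/2}$ of $Z$ satisfies $|z|^2=|Z|^2+O(1)$. So if $C_1$ is large enough, the local Lipschitz constant of $F$ is at most $\delta/h$ as long as $F$ stays in this ball. Along the segment from $\xi$ to $\xi'$, the map $F$ therefore cannot leave the ball, and $|F(\xi')-Z|\le\delta$.

If $|a-a'|\le\delta$, then considering the first and last thresholds between $a$ and $a'$ shows that

$$|Q(a)-Q(a')|\le\delta+2\max\{g_k:|a-z_k|\le\delta\},$$

where an empty maximum is zero. Hence, on $\mathcal B$,

$$|U(\xi')-U(\xi)|^2\lesssim\delta^2+\sum_{i=1}^L\sum_{k=1}^{M-1}g_k^2\,1\big[|Z_i-z_k|\le\delta\big].$$

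On $\mathcal B\cap\{|Z_i-z_k|\le\delta\}$ we have $Z_i^2=z_k^2+O(1)$. Given the other coordinates $\tilde Z$, this event confines $Z_i$ to a set of length $\lesssim h\sqrt\ell\,e^{(z_k^2+|\tilde Z|^2)/(2L)}$, on which its density is $\lesssim\phi(z_k)$. Since $Ee^{|\tilde Z|^2/(2L)}<\infty$, the event has probability

$$\lesssim h\sqrt\ell\,\phi(z_k)^{1-1/L}\lesssim h\ell\,(k^*/M)^{1-1/L}.$$

By (11) and the convergence of $\sum_kk^{-1-1/L}$, the double sum contributes $O(h\ell M^{-1+1/L})$. Together with (16), this proves (15).

It remains to round $U$ to a bijection. We adapt Lax's idea of approximating a measure-preserving map by a permutation of cubes [9]. Partition $\mathbb T^L$ into cubes $C_x$ of side $1/M$, indexed by $x\in\mathbb Z_M^L$. Let $\bar U(x)$ be the mean of $U$ on $C_x$, and let $X$ be the index of the cube containing $\xi$. Since $U(\xi)$ is uniform on the $M^L$ code vectors, the matrix

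$$\mu(x,\mathbf v)=\Pr(U(\xi)=\mathbf v\mid X=x)$$

is doubly stochastic. By Birkhoff's theorem it is an average of permutation matrices. So some IA $\pi$, with level vector $u=(u_1,\dots,u_L)$, satisfies

$$\|u-\bar U\|^2\le E|U(\xi)-\bar U(X)|^2\lesssim\ell^4M^{-2+1/L}.$$

The last step uses Jensen's inequality and (15), with $\xi'$ a conditionally independent uniform point of the same cube and $h=\sqrt L/M$.

For $k\ne0$ and a coordinate vector $e_j$, Jensen's inequality also bounds $\|\bar U(\cdot+ke_j)-\bar U\|^2$ by the left side of (15), with $\xi'=\xi+ke_j/M$ and $h=|k|/M$. The triangle inequality then gives

$$\|u(\cdot+ke_j)-u\|^2\lesssim\ell^4\Big(\frac{|k|^2}{M^2}+\frac{|k|}{M^{2-1/L}}\Big).$$

Averaging over $k=K$ and applying (2) yields $J(\pi)\lesssim\ell^4B_L$. The choice of $\pi$ did not involve $W$. ∎

## References

[1] S. W. McLaughlin, D. L. Neuhoff and J. J. Ashley, "Optimal binary index assignments for a class of equiprobable scalar and vector quantizers," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

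[2] P. Knagenhjelm and E. Agrell, "The Hadamard transform: a tool for index assignment," *IEEE Trans. Inf. Theory*, vol. 42, no. 4, pp. 1139–1151, 1996.

[3] G. Ben-David and D. Malah, "Bounds on the performance of vector-quantizers under channel errors," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[4] H. Y. Chan and W. H. Mow, "Index assignment for MPSK modulation," *Electron. Lett.*, vol. 41, 2005.

[5] Y. Yao and W. H. Mow, "Optimal index assignment for scalar quantizers and M-PSK via a discrete convolution-rearrangement inequality," arXiv:2010.10300, 2020.

[6] A. R. Pruss, "Discrete convolution-rearrangement inequalities and the Faber–Krahn inequality on regular trees," *Duke Math. J.*, vol. 91, 1998.

[7] Y. Yao and W. H. Mow, work on near-optimal $M$-ary index assignment for equiprobable lattice quantizers. Cited from memory; no proof here depends on it.

[8] L. H. Loomis and H. Whitney, "An inequality related to the isoperimetric inequality," *Bull. Amer. Math. Soc.*, vol. 55, 1949.

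[9] P. D. Lax, "Approximation of measure preserving transformations," *Comm. Pure Appl. Math.*, vol. 24, 1971.
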